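# Worst- and average-case privacy breaches under $k$-wise independent priors

Claude

*Autonomous unpublished manuscript*

**Abstract** Differential privacy (DP) limits what an adversary learns about an individual, provided the adversary regards the records as independent. Boreale and Paolini showed that $\epsilon$-DP excludes individual breaches of level above $\epsilon$ under product priors, while arbitrary priors on $n$ records allow levels close to $n\epsilon$. We ask how far the independence assumption can be weakened, by considering $k$-wise independent priors. For records uniform on $q$ symbols, we find a threshold at $k/n=1-1/q$. A constant below it, the worst-case level is $\Omega(n\epsilon)$ for every $\epsilon$. A constant $\delta$ above it, the worst-case level is $O(\epsilon)$ for $\epsilon\le\delta/(2\ln n)$, and the average-case level is $O(\epsilon)$ for every $\epsilon$. Some restriction on $\epsilon$ is necessary in the worst case. For uniform bits and $\epsilon\le1/\sqrt n$, both levels are $O(\epsilon)$ exactly when $k\ge n/2-O(\sqrt n)$. For bits with arbitrary marginals and $\epsilon=o(1/\ln n)$, any fixed ratio $k/n>3/4$ suffices.

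**Keywords:** Differential privacy, privacy breaches, background knowledge, limited independence, coding theory.

## 1 Introduction

The protection offered by a randomization mechanism depends on what the adversary already knows. If records are correlated, a noisy statistic about some people may disclose the record of someone else. Differential privacy [5] is a property of the mechanism alone, so reading it as a limit on inference requires an assumption about the adversary's prior.

Boreale and Paolini [3] describe the two extremes. They measure a breach by the logarithm of the ratio between posterior and prior belief. Under product priors, $\epsilon$-DP is equivalent to the absence of individual breaches above level $\epsilon$ [3, Theorem 5]. Under arbitrary priors on $n$ records, the level can approach $n\epsilon$ [3, Theorem 4].

The present paper examines how far the first result extends towards the second. We assume only that every $k$ records are independent, so that $k=n$ and $k=1$ give the two extremes. The usual group-privacy argument bounds the level by $(n-k+1)\epsilon$, which is $O(\epsilon)$ only when $k=n-O(1)$. We show that much less independence is enough in the high-privacy regime. Our results, with $\delta>0$ fixed, are as follows.

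- For records uniform on $q$ symbols and $k\le(1-1/q-\delta)n$, some $\epsilon$-DP mechanism has a breach of level $\Omega(n\epsilon)$. It never reads the victim's record (Theorem 1).
- For the same records and $k\ge(1-1/q+\delta)n$, every $\epsilon$-DP mechanism has worst-case level $O(\epsilon+n\epsilon e^{-\delta/(2\epsilon)})$ and average-case level $O(\epsilon)$ (Theorems 2 and 3). For $\epsilon\le\delta/(2\ln n)$ and $k/n$ bounded away from 1, this improves on group privacy by a factor of order $n$.
- For uniform bits and $\epsilon\le1/\sqrt n$, the levels are $O(\epsilon)$ if and only if $k\ge n/2-O(\sqrt n)$ (Theorem 4).
- For bits with arbitrary marginals, the bounds in the second item hold when $k\ge(3/4+\delta)n$ and $\epsilon\le\delta^2/16$ (Theorem 5).
- For uniform bits and a large enough constant $\epsilon$, the worst-case level is linear in $n$ even at $k=(1-\delta)n$ (Theorem 6).

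**Related work** Privacy against restricted classes of priors is the subject of the Pufferfish framework [12]. The closest work is that of Ghosh and Kleinberg [9], who ask which correlations preserve an $O(\epsilon)$ guarantee. They treat positively affiliated priors and priors satisfying a Dobrushin-type condition, and show that pairwise positive correlation cannot replace affiliation. Our priors need not satisfy either hypothesis: each record may be a function of the others. Wu, Xia and He [19] reduce priors with few dependent records to group privacy. Song, Wang and Chaudhuri [18] use worst-case couplings, which cannot yield our upper bound (Remark 1). I know of no earlier determination of the threshold for $k$-wise independent priors.

The ratio $1-1/q$ is the Plotkin point of coding theory. The Bierbrauer–Friedman argument for orthogonal arrays [2,7] bounds the $L_2$ norm of a $k$-wise uniform density beyond this point, and our average-case bound is a short consequence of it. The worst case is harder, because an unlikely observation can move the posterior onto an exponentially small set. Our main technical contribution is a version of the argument that survives such reweighting. It combines exponential weights, as in Davies's method [4], with complex-time noise operators, as used by Eskenazis and Ivanisvili [6]. In the critical window we use the smoothing idea of Friedman and Tillich [8] and Navon and Samorodnitsky [16]. A related obstruction below degree $n/2$ appears in polynomial approximation on the cube [10].

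**Structure of the paper** Section 2 fixes notation. Sections 3 and 4 treat the two sides of the threshold, and Section 5 the critical window. Section 6 deals with biased records and large $\epsilon$. Section 7 lists what remains open.

## 2 Preliminaries

### 2.1 Basic terminology

We measure privacy in natural logarithms, whereas [3] uses base 2. Databases are elements of $\Sigma^n$, with $|\Sigma|=q\ge2$ and $n\ge2$. We write $d(\cdot,\cdot)$ for Hamming distance, and $x\sim x'$ if $d(x,x')=1$. A mechanism is a channel $p(y|x)$ with finitely many outputs. It provides $\epsilon$-DP, for $\epsilon>0$, if $p(y|x)\le e^\epsilon p(y|x')$ for all $y$ and all $x\sim x'$. *Randomized response* reports a bit correctly with probability $e^\epsilon/(1+e^\epsilon)$.

**Definition 1 (breach levels [3]).** Fix a prior $p$, a mechanism, and an individual predicate $Q=Q_{i,a}=\{x:x_i=a\}$ with $p(Q)>0$. The *worst-case* and *average-case levels* of $Q$ are, respectively,
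$$\max_{p(y)>0}\Big|\ln\frac{p(Q|y)}{p(Q)}\Big|\qquad\text{and}\qquad\ln\frac{P_{succ}}{\max\{p(Q),p(Q^c)\}}.$$
Here $P_{succ}$ is the optimal probability of guessing from the output whether $Q$ holds.

Note that $p(Q|y)/p(Q)=p(y|Q)/p(y)$, and that the average-case level is at most $\ln2$.

**Definition 2 (limited independence).** Let $\mu=\mu_1\times\dots\times\mu_n$ and $1\le k\le n$. A prior is *$k$-wise independent with marginals $\mu$* if it agrees with $\mu$ on every set of $k$ coordinates. We let $B_\mu(k,\epsilon)$ and $A_\mu(k,\epsilon)$ be the suprema of the worst- and average-case levels over these priors, all $\epsilon$-DP mechanisms and all individual predicates. For uniform $\mu$ we say *$k$-wise uniform*, and write $B_{q,n}$ and $A_{q,n}$.

Any two entries in a column of the channel are within a factor $e^{n\epsilon}$, so $A_\mu,B_\mu\le n\epsilon$. Randomized response on the indicator of $Q$, under the uniform prior, gives
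$$B_{q,n}(k,\epsilon)\ge\epsilon/2,\qquad A_{2,n}(k,\epsilon)\ge\ln(1+\tanh(\epsilon/2)).\tag{1}$$

**Example 1.** The uniform prior on binary strings of even weight is $(n-1)$-wise uniform. Apply randomized response separately to $x_n$ and to $x_1\oplus\dots\oplus x_{n-1}$. This provides $\epsilon$-DP, yet the output $y=(0,0)$ has $p(y)/p(y|Q_{n,1})=(1+e^{2\epsilon})/2>e^\epsilon$. The exact level $\epsilon$ is thus lost as soon as $k<n$, and the question is when $O(\epsilon)$ survives.

### 2.2 Conditioning on one record

Fix an individual $i$ and put $m=n-1$. Let $\Omega$ be the product of the supports of the $\mu_j$, $j\ne i$, and let $\mathbb E$ denote expectation under $\mu$ on $\Omega$. Call a distribution $\nu$ on $\Omega$ *admissible* if it agrees with $\mu$ on every set of $k-1$ coordinates. Conditioning a $k$-wise independent prior on $x_i=a$ gives an admissible distribution $\nu_a$.

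A real function $f$ is *Lipschitz* if $|f(x)-f(x')|\le1$ whenever $x\sim x'$. A positive function $g$ is *$\epsilon$-smooth* if $\epsilon^{-1}\ln g$ is Lipschitz.

**Lemma 1.** *In each item, suppose the hypothesis holds for every $i$ and every admissible $\nu$.*

1. *If $|\ln(\mathbb E_\nu g/\mathbb Eg)|\le b$ for all $\epsilon$-smooth $g$, then $B_\mu(k,\epsilon)\le\epsilon+2b$.*
2. *If $|\mathbb E_\nu f-\mathbb Ef|\le b$ for all Lipschitz $f$, then $A_\mu(k,\epsilon)\le\epsilon(1+2b)$.*

*Proof.* Fix $y$ with $p(y)>0$, and let $g_a$ be $p(y|\cdot)$ with $x_i$ set to $a$. It is $\epsilon$-smooth, and $g_a\le e^\epsilon g_{a'}$. Hence the numbers $p(y|Q_{i,a})=\mathbb E_{\nu_a}g_a$ are within a factor $e^{\epsilon+2b}$ of one another. Their weighted average is $p(y)$, which proves item 1.

For item 2, we may assume $p(Q)<1$. Let $S$ be the set of outputs on which the optimal guess is $Q$. By DP, $p(S|x)$ changes by at most $1-e^{-\epsilon}\le\epsilon$ between adjacent inputs. The same comparison gives $p(S|Q)-p(S|Q^c)\le\epsilon(1+2b)$. Now use
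$$P_{succ}\le\max\{p(Q),p(Q^c)\}\,\big(1+p(S|Q)-p(S|Q^c)\big).\qquad\square$$

### 2.3 The resampling operator

Give the complex functions on $\Omega$ the inner product and norm $\|\cdot\|$ of $L_2(\mu)$. Let $E_j$ average over coordinate $j$, and put
$$\Delta=\frac1m\sum_{j\ne i}(I-E_j),\qquad T_z=e^{-z\Delta}.$$
The $E_j$ are commuting orthogonal projections. So $\Delta$ is self-adjoint, with eigenspaces $H_l$ for the eigenvalues $l/m$, $0\le l\le m$. The space $H_0\oplus\dots\oplus H_l$ is spanned by the functions of at most $l$ coordinates. The density $h=\nu/\mu$ of an admissible distribution therefore satisfies
$$h=1+u\ge0,\qquad u\in H_{\ge k}:=\bigoplus_{l\ge k}H_l.$$

If $x\sim x'$ differ in coordinate $j$, put $W(x,x')=\mu_j(x'_j)/m$. Then
$$\Delta f(x)=\sum_{x'\sim x}W(x,x')\big(f(x)-f(x')\big),$$
and $\mu(x)W(x,x')$ is symmetric. Writing $\mu_j^{\min}$ for the least positive value of $\mu_j$, we have
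$$\sum_{x'\sim x}W(x,x')\le\lambda:=\frac1m\sum_{j\ne i}(1-\mu_j^{\min})\le1.$$
Thus the matrix $\lambda I-\Delta$ has nonnegative entries. Expanding its exponential gives
$$T_sh\ge e^{-\lambda s}h\quad\text{pointwise, for }s\ge0.\tag{2}$$
Also, for Lipschitz $f$ and for $\epsilon$-smooth $g$ with $\epsilon\le1$,
$$|\Delta f|\le\lambda,\qquad|\Delta g|\le2\lambda\epsilon g.\tag{3}$$

## 3 Breaches below the threshold

The attack lets the victim's record determine whether the other records lie in a sparse set. The mechanism then tests their distance from that set.

**Lemma 2.** *Let $\nu$ be $k$-wise uniform on $\Sigma^m$, with support $C$, and let $r\ge1$ be an integer. Suppose at most a fraction $\gamma\le1/2$ of $\Sigma^m$ lies at distance less than $r$ from $C$. Then $B_{q,n}(k,\epsilon)\ge\epsilon r/8$. If $q=2$, then also*
$$A_{2,n}(k,\epsilon)\ge\ln\big(1+(1-\gamma)\tanh(\epsilon r/4)\big).$$

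*Proof.* Fix $a\in\Sigma$ and let $Q=Q_{n,a}$. Draw $x_n$ uniformly. Draw the other records from $\nu$ if $x_n=a$, and uniformly otherwise. Given $x_n$, any $k$ of the other records are uniform, so this prior is $k$-wise uniform.

Let $D(x)=\min\{r,d((x_1,\dots,x_m),C)\}$. Consider the mechanism with outputs $0,1$ given by
$$p(1|x)=\frac1{1+e^{\epsilon(r/2-D(x))}}.$$
It provides $\epsilon$-DP, because $D$ is Lipschitz and the logarithms of both output probabilities have derivative at most $\epsilon$ in absolute value with respect to $D$.

Put $\theta=1/(1+e^{\epsilon r/2})$. Then $p(1|Q)=\theta$, while $p(1|x)\ge\theta$ always and $p(1|x)=e^{\epsilon r/2}\theta$ when $D(x)=r$. The event $D=r$ has probability at least $1-\gamma$ given $Q^c$, and so at least $1/4$ overall. Hence
$$\frac{p(1)}{p(1|Q)}\ge\frac34+\frac14e^{\epsilon r/2}\ge e^{\epsilon r/8}.$$
For $q=2$, guessing $Q$ on output 0 gives
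$$2P_{succ}\ge1+p(1|Q^c)-p(1|Q)\ge1+(1-\gamma)\tanh(\epsilon r/4).\qquad\square$$

**Theorem 1.** *For every $q\ge2$ and $\delta>0$ there are $c>0$ and $n_0$ such that, if $n\ge n_0$ and $k\le(1-1/q-\delta)n$, then $B_{q,n}(k,\epsilon)\ge cn\epsilon$ for all $\epsilon>0$. If $q=2$, then also*
$$A_{2,n}(k,\epsilon)\ge\ln\big(1+(1-e^{-cn})\tanh(cn\epsilon)\big).$$

*Proof.* Let $V_t=\sum_{j\le t}\binom mj(q-1)^j$. This is both the size of a Hamming ball of radius $t$ and the dimension of $H_0\oplus\dots\oplus H_t$. The $k$-wise uniform distributions form a nonempty polytope defined by nonnegativity and $V_k$ linear equations. As in [13], a vertex of it has support $C$ of size at most $V_k$. By Hoeffding's inequality, for large $n$,
$$|C|/q^m\le\Pr\big(\mathrm{Bin}(m,1-1/q)\le k\big)\le e^{-2(\delta n-1)^2/m}\le e^{-3\delta^2n/2}.$$
Choose $\rho\in(0,1)$ with $\rho\ln(eq/\rho)\le\delta^2$, and let $r=\lceil\rho m\rceil$. Then $V_{r-1}\le(eq/\rho)^{\rho m}\le e^{\delta^2n}$. Lemma 2 applies with $\gamma=e^{-\delta^2n/2}$. $\square$

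## 4 Security above the threshold

The theorems of this section allow arbitrary alphabets and marginals, subject to
$$k\ge\sum_{j=1}^n(1-\mu_j^{\min})+\delta n,\qquad0<\delta\le1.\tag{4}$$
For uniform records this reads $k\ge(1-1/q+\delta)n$. Whichever individual is removed, (4) implies $k/m\ge\lambda+\delta$.

### 4.1 The worst-case scenario

**Theorem 2.** *Under (4), for every $\epsilon>0$,*
$$B_\mu(k,\epsilon)\le\epsilon\Big(\frac{29}\delta+70\,n\,e^{-\delta/(2\epsilon)}\Big).$$
*In particular, $B_\mu(k,\epsilon)\le99\epsilon/\delta$ whenever $\epsilon\le\delta/(2\ln n)$.*

The proof compares two rates. Under $T_s$, limited independence makes $u$ decay at rate at least $k/m$. By (2), the density $h=1+u$ cannot decay at a rate above $\lambda$. So $u$ cannot be large.

To control a single observation with likelihood $g$, we need this comparison in the weighted norm
$$\|v\|_g=(\mathbb E[g|v|^2])^{1/2}.$$
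The spaces $H_l$ need not be orthogonal for this norm. The next lemma shows that most of the decay survives.

**Lemma 3.** *Let $g$ be $\epsilon$-smooth with $\epsilon\le1$, and let $u\in H_{\ge k}$. For every $s>0$,*
$$\|T_su\|_g\le\exp\Big(-\frac{sk}m+\epsilon s\ln\Big(1+\frac{\pi m}s\Big)\Big)\|u\|_g.$$

*Proof.* Assume $u\ne0$, and write $\mathbf i=\sqrt{-1}$. For real $\tau$ let $v=T_{\mathbf i\tau}u$. Using the symmetry of $\mu(x)W(x,x')$ and summing over ordered pairs,
$$\frac d{d\tau}\|v\|_g^2=2\,\mathrm{Im}\,\mathbb E[g\,\bar v\,\Delta v]=-\sum_{x\sim x'}\mu(x)W(x,x')\big(g(x)-g(x')\big)\,\mathrm{Im}\big(\overline{v(x)}\,v(x')\big).$$
Put $\eta=\sinh(\epsilon/2)$. Smoothness gives $|g(x)-g(x')|\le2\eta\sqrt{g(x)g(x')}$. By Cauchy–Schwarz, the derivative is at most $2\eta\|v\|_g^2$ in absolute value, so $\|v\|_g\le e^{\eta|\tau|}\|u\|_g$. Since $T_{\mathbf i\tau}$ has period $2\pi m$ in $\tau$,
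$$\|T_{\mathbf i\tau}u\|_g\le e^{\eta\min\{|\tau|,\pi m\}}\|u\|_g.\tag{5}$$

Choose a linear functional $\psi$, of norm 1 with respect to $\|\cdot\|_g$, such that $\psi(T_su)=\|T_su\|_g$. Put $F(z)=e^{zk/m}\psi(T_zu)$. This is a finite combination of the functions $e^{-z(l-k)/m}$ with $l\ge k$, so it is entire and bounded on $\mathrm{Re}\,z\ge0$. The Poisson inequality for that half-plane, together with (5), gives
$$\ln|F(s)|\le\int_{\mathbb R}\frac{s\,\ln|F(\mathbf i\tau)|}{\pi(s^2+\tau^2)}\,d\tau\le\ln\|u\|_g+\eta s\int_0^{\pi m/s}\Pr(|Z|>t)\,dt,$$
where $Z$ is a standard Cauchy variable. Now
$$\Pr(|Z|>t)\le\min\Big\{1,\frac2{\pi t}\Big\}\le\frac{1+2/\pi}{1+t},$$
and $(1+2/\pi)\sinh(\epsilon/2)\le\epsilon$ for $\epsilon\le1$. Integrating proves the claim. $\square$

**Proposition 1.** *Let $0<\delta\le1$, $k/m\ge\lambda+\delta$ and $\epsilon\le\delta/2$. Put $s_0=2/\delta+5me^{-\delta/(2\epsilon)}$. For admissible $\nu$ and $\epsilon$-smooth $g$,*
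$$|\ln(\mathbb E_\nu g/\mathbb Eg)|\le7\epsilon s_0.$$

*Proof.* Normalize $\mathbb Eg=1$, so that $\|1\|_g=1$. For $s\ge s_0$,
$$1+\pi m/s\le1+(\pi/5)e^{\delta/(2\epsilon)}\le e^{\delta/(2\epsilon)},$$
because $\delta/(2\epsilon)\ge1$ and $1/e+\pi/5<1$. Lemma 3 therefore yields
$$\|T_su\|_g\le e^{-(\lambda+\delta/2)s}\|u\|_g\qquad(s\ge s_0).\tag{6}$$
Combining (2) and (6) at $s=s_0$, where $\delta s_0/2\ge1$, we get
$$\|u\|_g-1\le\|h\|_g\le e^{\lambda s_0}\|1+T_{s_0}u\|_g\le e^{\lambda s_0}+e^{-1}\|u\|_g.$$
Hence $\|u\|_g\le4e^{\lambda s_0}$. Substituting this into (6),
$$\|T_su\|_g\le4e^{-\delta s/2}\qquad(s\ge s_0).\tag{7}$$

Consider $\phi(s)=\mathbb E[g\,T_sh]>0$. It starts at $\mathbb E_\nu g$ and tends to 1. Since $\Delta$ is self-adjoint and $\mathbb E[\Delta g]=0$,
$$\phi'(s)=-\mathbb E[(\Delta g)\,T_sh]=-\mathbb E[(\Delta g)\,T_su].$$
By (3), the first expression gives $|\phi'|\le2\epsilon\phi$, and the second gives $|\phi'|\le2\epsilon\|T_su\|_g$. For $s\ge3s_0$, (7) shows that $|\phi(s)-1|\le\|T_su\|_g\le4e^{-3}<1/5$. On that range, therefore, $|\phi'/\phi|\le10\epsilon e^{-\delta s/2}$. Altogether,
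$$|\ln\phi(0)|\le6\epsilon s_0+\int_{3s_0}^\infty10\epsilon e^{-\delta s/2}\,ds\le6\epsilon s_0+\frac\epsilon\delta\le7\epsilon s_0.\qquad\square$$

*Proof of Theorem 2.* If $\epsilon>\delta/2$, the stated bound exceeds $n\epsilon$. Otherwise Proposition 1 and Lemma 1 give $B_\mu(k,\epsilon)\le\epsilon(1+14s_0)$, which implies it. $\square$

### 4.2 The average-case scenario

Here the unweighted argument of [2,7] suffices, and no term depending on $n$ appears.

**Theorem 3.** *Under (4), $A_\mu(k,\epsilon)\le3\epsilon/\sqrt\delta$ for every $\epsilon>0$.*

*Proof.* We use only $k/m\ge\lambda+\delta$. Both $h$ and the matrix $\lambda I-\Delta$ are nonnegative, so
$$0\le\langle h,(\lambda I-\Delta)h\rangle\le\lambda-\delta\|u\|^2.$$
On $H_{\ge k}$, the operator $\Delta$ has an inverse of norm at most $1/(\lambda+\delta)$. For Lipschitz $f$, (3) then gives
$$|\mathbb E_\nu f-\mathbb Ef|=|\langle\Delta f,\Delta^{-1}u\rangle|\le\|u\|\le1/\sqrt\delta.\tag{8}$$
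Apply Lemma 1. $\square$

Theorems 1–3, with (1) and the trivial upper bounds, give the threshold.

**Corollary 1.** *Fix $q$, let $n\to\infty$ with $k/n\to\kappa$, and let $\epsilon$ depend on $n$.*

1. *If $\epsilon\ln n\to0$, then $B_{q,n}(k,\epsilon)$ is $\Theta(n\epsilon)$ for $\kappa<1-1/q$ and $\Theta(\epsilon)$ for $\kappa>1-1/q$.*
2. *If $\epsilon\to0$ and $n\epsilon\to\infty$, then $A_{2,n}(k,\epsilon)$ tends to $\ln2$ for $\kappa<1/2$ and to 0 for $\kappa>1/2$.*

In item 2, the adversary learns the victim's whole bit on one side of the threshold, and nothing on the other.

## 5 The critical window

For uniform bits we can locate the transition to within $O(\sqrt n)$.

**Theorem 4.** *Let $w\ge1$.*

1. *If $k\ge n/2-w\sqrt n$, then $A_{2,n}(k,\epsilon)\le161w^2\epsilon$ for all $\epsilon$, and $B_{2,n}(k,\epsilon)\le161w^2\epsilon$ for $\epsilon\le1/\sqrt n$.*
2. *If $1\le k\le n/2-w\sqrt n$, then $B_{2,n}(k,\epsilon)\ge w\epsilon/200$ and $A_{2,n}(k,\epsilon)\ge c\min\{1,w\epsilon\}$ for all $\epsilon$, where $c>0$ is an absolute constant.*

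*Proof of item 1.* Let $r=\lceil72w^2\rceil\le73w^2$. If $r>m/2$, the bound $n\epsilon$ suffices. So assume $r\le m/2$. Then $m\ge144$ and $\beta:=3w/\sqrt m\le1/4$. The operator $N=I-2\Delta$ averages over single bit flips. Its eigenvalue on $H_l$ is $\xi_l=1-2l/m$, which is at most $\beta$ for $l\ge k$.

We smooth $h$ as in [8,16]. Let $S_j$ be the operator that sums over the Hamming sphere of radius $j$. The identity
$$mNS_j=(j+1)S_{j+1}+(m-j+1)S_{j-1}$$
shows that each $S_j$ is a polynomial in $N$. Let $M$ be the stochastic matrix proportional to $\sqrt{m-r+1}\,S_{r-1}+\sqrt r\,S_r$. By the same identity, entrywise,
$$NM\ge\frac{\sqrt{r(m-r+1)}}m\,M\ge2\beta M.$$
Write $v=Mh=1+\sum_{l\ge k}v_l$ with $v_l\in H_l$. Since $v\ge0$ and $Nv\ge2\beta v$,
$$0\le\langle v,(N-2\beta I)v\rangle\le1-\sum_{l\ge k}(2\beta-\xi_l)\|v_l\|^2.$$
Here $2\beta-\xi_l\ge|\xi_l|\ge\xi_l^2$. So $u'=Nv-1\in H_{\ge k}$ has $\|u'\|\le1$, and $\|\Delta^{-1}u'\|\le2/(1-\beta)\le8/3$.

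The function $1+u'=NMh$ is the density obtained from $\nu$ by randomly flipping at most $r+1$ bits. For Lipschitz $f$, (3) with $\lambda=1/2$ therefore gives
$$|\mathbb E_\nu f-\mathbb Ef|\le r+1+|\langle\Delta f,\Delta^{-1}u'\rangle|\le r+3.$$

Now let $g$ be $\epsilon$-smooth, with $\mathbb Eg=1$ and $\epsilon\le1/\sqrt n\le1/12$. The exponential-moment form of the bounded differences inequality [15], followed by Jensen's inequality, gives
$$\mathbb Eg^2\le\exp(2\,\mathbb E\ln g+m\epsilon^2/2)\le e^{1/2}.$$
Hence $|\mathbb E[gu']|=|\langle\Delta g,\Delta^{-1}u'\rangle|\le\frac83e^{1/4}\epsilon\le4\epsilon\le\frac13$. It follows that $|\ln\mathbb E[g(1+u')]|\le6\epsilon$, and so $|\ln\mathbb E_\nu g|\le(r+7)\epsilon$. By Lemma 1, both levels are at most $(2r+15)\epsilon\le161w^2\epsilon$.

*Proof of item 2.* For $w<20$ use (1). Otherwise put $j=\lfloor w/5\rfloor$, so that $j\ge4$ and $j\ge4w/25$. Note that $n\ge4w^2$.

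We juxtapose dual BCH codes. The Weil bound [14, Theorem 5.38] states that a polynomial $P$ of odd degree $t$ over $\mathbb F_{2^b}$ satisfies
$$\Big|\sum_{z\in\mathbb F_{2^b}}(-1)^{\mathrm{Tr}\,P(z)}\Big|\le(t-1)2^{b/2}.$$
Split the $m$ coordinates into blocks of distinct sizes $2^b$, following the binary expansion of $m$. Let $\ell=\lceil(j/2)\log_2m\rceil$. For each block with $2^b\ge\sqrt m$, the polynomials $c_1z+c_2z^3+\dots+c_jz^{2j-1}$ over $\mathbb F_{2^b}$ form a binary vector space of dimension $jb\ge\ell$. Embed $\mathbb F_2^\ell$ linearly in this space, and encode a message on the block by $(\mathrm{Tr}\,P(z))_z$. Fill the remaining blocks, of total length below $2\sqrt m$, with zeros.

In the encoding of a nonzero message, zeros outnumber ones by at most
$$\frac{2j\sqrt m}{1-2^{-1/2}}+2\sqrt m\le9j\sqrt m.$$
Its weight is thus at least $m/2-4.5j\sqrt m>k$. We obtain a linear code of dimension $\ell$ and minimum distance above $k$. The uniform distribution on its dual $C$ is $k$-wise uniform, and $|C|/2^m\le m^{-j/2}$.

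Take $r=\lceil j/4\rceil\ge w/25$. The fraction of points at distance less than $r$ from $C$ is at most $(m+1)^{j/4}m^{-j/2}\le1/2$. Lemma 2 gives both bounds. $\square$

## 6 Biased records and large $\epsilon$

### 6.1 Bits with arbitrary marginals

Condition (4) becomes demanding when bits are strongly biased. In that case, however, limited independence forces the whole distribution to be close to $\mu$. Combining the two arguments removes every assumption on the marginals.

**Theorem 5.** *Let $q=2$, $0<\delta\le1/4$ and $k\ge(3/4+\delta)n$. For every $\mu$ and $\epsilon$, we have $A_\mu(k,\epsilon)\le7\epsilon/\delta^2$. If $\epsilon\le\delta^2/16$, then also*
$$B_\mu(k,\epsilon)\le\epsilon\Big(\frac{13}{\delta^2}+70\,n\,e^{-\delta/(2\epsilon)}\Big).$$

*Proof.* It suffices to verify the two hypotheses of Lemma 1 with $b=6\epsilon/\delta^2+35n\epsilon e^{-\delta/(2\epsilon)}$ and $b=3/\delta^2$, respectively. Fix $i$, and let $\alpha$ be the mean of $\min\{\mu_j(0),\mu_j(1)\}$ over $j\ne i$. If $\alpha\ge1/4$, then $\lambda\le3/4$, and both follow from Proposition 1 and (8).

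Suppose $\alpha<1/4$, and put $r=\lfloor(k-1)/2\rfloor$. We bound each atom of $\nu$ by the square of a polynomial, a classical device (see [1]). For each nonconstant coordinate $j$, let $\chi_j$ be $x_j$ standardized under $\mu_j$. The products $\chi_S=\prod_{j\in S}\chi_j$ are orthonormal. For $x\in\Omega$ put $K_x=\sum_{|S|\le r}\chi_S(x)\chi_S$. Since $2r\le k-1$,
$$\nu(x)K_x(x)^2\le\mathbb E_\nu K_x^2=\mathbb EK_x^2=K_x(x).$$
Moreover $\chi_j(x)^2=(1-\mu_j(x_j))/\mu_j(x_j)$, so $\mu(x)K_x(x)=\Pr(d(x,X')\le r)$ for $X'$ drawn from $\mu$. Hence
$$\nu(x)-\mu(x)\le\nu(x)\Pr(d(x,X')>r).$$
The total variation distance $\gamma$ between $\nu$ and $\mu$ is therefore at most $\Pr(D>r)$, where $D=d(X,X')$ and $X$ is drawn from $\nu$ independently of $X'$.

The variable $D$ is a sum of $(k-1)$-wise independent indicators. By concavity, its mean is at most $2\alpha(1-\alpha)m\le3m/8$. Let $t=\lceil\delta m/4\rceil$. Then $r+2-t\ge(3/8+\delta/4)m$, and $t\le r+1\le k-1$. Markov's inequality applied to $\binom Dt$, as in [17], gives
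$$\gamma\le\frac{(3m/8)^t/t!}{\binom{r+1}t}\le\Big(\frac{3m/8}{r+2-t}\Big)^t\le(1+2\delta/3)^{-t}\le e^{-\delta^2m/8}.$$
For Lipschitz $f$, this yields $|\mathbb E_\nu f-\mathbb Ef|\le\gamma m\le3/\delta^2$. For $\epsilon$-smooth $g$ we have $\max g\le e^{\epsilon m}\min g$. So, if $\epsilon\le\delta^2/16$,
$$|\ln(\mathbb E_\nu g/\mathbb Eg)|\le\gamma(e^{\epsilon m}-1)\le\epsilon me^{-\delta^2m/16}\le6\epsilon/\delta^2.\qquad\square$$

### 6.2 Large $\epsilon$

The term proportional to $n$ in Theorem 2 cannot simply be deleted.

**Theorem 6.** *For every $\delta\in(0,1)$ there are $c,\epsilon_0>0$ such that $B_{2,n}(k,\epsilon)\ge cn$ for all large $n$, all $k\le(1-\delta)n$ and all $\epsilon\ge\epsilon_0$.*

*Proof.* We use a polynomial of the kind constructed in [11]. Choose $0<\rho\le\delta/4$ so small that $(\delta/2)\ln(1+\sqrt\rho)>\rho\ln(e/\rho)$. Put $r=\lceil\rho m\rceil$ and $\ell=\lceil\delta m/2\rceil$. With $\mathrm{Ch}_\ell$ the Chebyshev polynomial of degree $\ell$, define
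$$R(t)=\binom mr^{-1}\,\mathrm{Ch}_\ell\Big(\frac{m-t}{m-r}\Big)\prod_{j=1}^r\Big(1-\frac tj\Big).$$
This vanishes at $t=1,\dots,r$. At the integers $r<t\le m$, the product has absolute value $\binom{t-1}r$, so $|R(t)|\le1$. For some $c>0$ and all large $m$,
$$R(0)\ge\tfrac12(1+\sqrt\rho)^\ell(e/\rho)^{-r}\ge e^{3cm},\qquad\deg R\le m-k-1.$$

Let $|x|$ denote Hamming weight, and put $h(x)=1+(-1)^{|x|}R(|x|)\ge0$. Multiplication by $(-1)^{|x|}$ maps $H_l$ to $H_{m-l}$. So $h$ is the density of a $k$-wise uniform distribution $\nu$ on $\{0,1\}^m$.

Build the prior and the predicate $Q$ from $\nu$ as in Lemma 2. Apply randomized response to each of the first $m$ bits. For the output $y=0^m$ and $e^{-\epsilon}\le c$,
$$\frac{p(y|Q)}{p(y|Q^c)}\ge h(0^m)(1+e^{-\epsilon})^{-m}\ge e^{2cm}.$$
The individual predicate $Q^c$ thus has level at least $2cm-\ln2\ge cn$ for large $n$. $\square$

**Remark 1.** Suppose the conditional priors given $x_n=0$ and $x_n=1$ could be coupled so as always to differ in at most $t$ records. The level would then be at most $t\epsilon$ for every $\epsilon$. The prior in Theorem 6 forces $t=\Omega(n)$, even when $k=0.99n$. So Theorem 2 cannot be obtained by a reduction to group privacy of this kind.

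## 7 Conclusion and further work

For uniform records and $\epsilon=o(1/\ln n)$, the guarantee of [3, Theorem 5] survives up to a constant factor when $k/n$ is a constant above $1-1/q$. It fails by a factor of order $n$ when $k/n$ is a constant below.

Two questions remain open. First, Theorem 6 shows that the worst-case guarantee needs a restriction on $\epsilon$, but we have not determined whether a small constant can replace $\delta/(2\ln n)$. The logarithm enters through the Poisson integral in Lemma 3. Second, for bits and $\epsilon=o(1/\ln n)$, Theorems 1 and 5 place the ratio $k/n$ needed to cover all marginals between $1/2$ and $3/4$. Its exact value is not settled here.
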